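# Optimal assignment of demands in nearly balanced binary trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Demands are to be assigned to the $n$ leaves of a binary tree and supplied by node weights, summed along root-to-leaf paths, at minimum total weight. When all the leaves lie on one level, sorting the demands is known to be optimal. It is shown that the problem becomes NP-hard as soon as the leaves may lie on two adjacent levels. For integer demands not exceeding $D$, every binary tree can nevertheless be solved exactly in $n^{O(\log n\log D)}$ time. Under the Exponential Time Hypothesis (ETH) the order of this exponent is optimal, already for two levels, whenever $\log D$ is a fixed positive rational power of $\log n$. In particular, demands from $\{0,\dots,n\}$ can be optimally assigned in $2^{O(\log^3 n)}$ time but, under ETH, not in $2^{o(\log^3 n)}$ time. The lower bounds extend to product constraints.

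**Keywords** Weight allocation · Binary tree optimization · Clock-tree · Exponential Time Hypothesis

## 1 Motivations

A delay element placed at a node of a VLSI clock-tree delays all the leaves below it. Hardware is therefore saved when modules requiring similar delays share a sub-tree. The gain stages of an amplifier-tree are shared in the same way, with products in place of sums.

For given demands at the leaves, Kim et al. (2013) studied the optimal insertion of delay elements, and Wimer (2016) minimized their total weight by a linear-time bottom-up algorithm. Halman and Wimer (2021) showed that nonlinear monotone costs make this allocation intractable, and gave a fully polynomial approximation scheme. Wimer (2016) also considered the freedom to choose which leaf gets which demand. He showed that monotonic order is optimal in a balanced binary tree, and remarked that this extends to every rooted tree.

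The smallest departure from balance occurs when the number of modules is not a power of two. Call a binary tree *nearly balanced* if the depths of its leaves differ by at most one. Evenly spaced demands are still easy to assign in such trees, and in any other, since the problem is then one of sequencing jobs with tree precedence and linear costs (Horn 1972). Uneven demands correspond to a nonlinear cost. Sequencing indivisible jobs with such a cost is strongly NP-hard (see Megow and Verschae 2012), but a sub-tree, unlike a job, can be split. To our knowledge, no published work determines the complexity of finding an optimal assignment in binary trees.

We show that the extension of the monotonic rule fails already for nearly balanced trees, where every fixed order of the leaves can lose a factor of about $\frac12\log n$ (Sect. 2). An exact $n^{O(\log n\log D)}$ algorithm is then given for all binary trees with integer demands at most $D$ (Sect. 3). The main result is that nearly balanced trees are NP-hard and that, under ETH, they require an exponent of this order whenever $\log D$ is a fixed positive rational power of $\log n$ (Sect. 4). Both lower bounds carry over to product constraints (Sect. 5).

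## 2 Monotonic assignment of demands subject to sum constraints

Let $T$ be a rooted tree with $n\ge2$ leaves, in which every internal node has two sons. The *size* $|v|$ of a node is the number of leaves in its sub-tree. Logarithms are to base 2. Let $0\le\delta_1\le\dots\le\delta_n=D$ be the demands, and let $\pi$ assign them bijectively to the leaves. Weights $w(v)\ge0$ must sum, along every root-to-leaf path, to the demand of the leaf. Denote by $\Delta(\pi)$ the minimum of $\sum_v w(v)$, and let $\Delta^*=\min_\pi\Delta(\pi)$.

For a set $S$ of leaves, a node is *full* if all its leaves belong to $S$. A *piece* of $S$ is a full node that has no full parent, and $c(S)$ is the number of pieces. If $S$ is the union of the leaf sets of $t$ nodes, then $c(S)\le t$.

Let $S_k$ be the set of leaves receiving $\delta_{n-k+1},\dots,\delta_n$. Assignments thus correspond to chains $\emptyset=S_0\subset S_1\subset\dots\subset S_n$ with $|S_k|=k$. Put $\delta_0=0$ and $\lambda_k=\delta_{n-k+1}-\delta_{n-k}$. Then $\sum_k\lambda_k=D$, and any non-negative numbers $\lambda_k$ define demands.

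**Lemma 1** *Every assignment satisfies*

$$\Delta(\pi)=\sum_{k=1}^n\lambda_k\,c(S_k).\tag{1}$$

*Proof* Let $p(v)$ be the sum of weights from the root to $v$, and let $a(v)$ be the smallest demand in the sub-tree of $v$. Feasible weights satisfy $p(v)\le a(v)$, with equality at the leaves. Since every internal node has two sons,

$$\sum_v w(v)=\sum_i\delta_i-\sum_{v\text{ internal}}p(v).$$

The minimum is attained for $p=a$. This is the allocation $w^+(v)=a(v)-a(v')$ of Wimer (2016), where $v'$ is the parent of $v$, and $a(v')=0$ if $v$ is the root.

Now $a(v)$ is the sum of $\lambda_k$ over those $k$ for which $v$ is full in $S_k$. Hence $w^+(v)$ is the sum of $\lambda_k$ over those $k$ for which $v$ is a piece of $S_k$. Summing over $v$ gives (1). □

Nearly balanced trees are subsequently built as follows. Start with a balanced binary tree, the *skeleton*, whose bottom nodes are called *slots* and have height 0. A slot is *doubled* by attaching two leaves to it. A skeleton node of height $g$ is *loaded* with an integer $0\le z<2^g$ by doubling its $z$ leftmost slots. Its size is then $2^g+z$.

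Consider the nearly balanced tree with seven leaves, whose root has sons of sizes 4 and 3. Three unit demands, the others being zero, cost 1 only if they fill the smaller son. Four unit demands cost 1 only if they fill the larger son. No order of the leaves serves both cases. The following lemma shows that the loss is unbounded.

**Lemma 2** *For every $\ell\ge2$ there is a nearly balanced tree with $n\le2^{2\ell+2}$ leaves having the following property. For every order of its leaves there are demands in $\{0,1\}$ with $\Delta^*=1$, whose monotonic assignment in that order costs at least $b=\ell-\lceil\log\ell\rceil$.*

*Proof* Take a skeleton of height $2\ell+1$. It has $2^{\ell+1}$ sub-trees of height $\ell$. For $1\le k<2^{\ell+1}$ write $k=2^g+z$ with $0\le z<2^g$, and load with $z$ a node of height $g$ in the $k$th of these sub-trees. That node has size $k$. So $k$ unit demands and $n-k$ zero demands give $\Delta^*=1$, whereas the given order pays $c(S_k)$.

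Suppose that some skeleton node $v$ of height $b$ first becomes full in $S_k$, where $k<2^{\ell+1}$. Then $S_{k-1}$ misses exactly one leaf of $v$. The nodes branching off the path from $v$ to that leaf are pieces of $S_{k-1}$, and there are at least $b$ of them. If there is no such $v$, every piece of $S_{2^\ell}$ has size at most $2^b$. Then $c(S_{2^\ell})\ge2^{\ell-b}\ge\ell$. □

## 3 Optimizing the assignment of demands in any binary tree

The *width* of an assignment is $\max_k c(S_k)$. The best assignment of width at most $t$ is a shortest path in an acyclic graph. Its vertices are the leaf sets with at most $t$ pieces, of which there are at most $(2n)^t$. An arc adds one leaf, and entering $S$ costs $\lambda_{|S|}c(S)$. This takes $n^{O(t)}$ arithmetic operations, so it remains to bound the width that is needed.

Let $H=\lfloor\log n\rfloor+1$. The next lemma visits the larger son first, an idea familiar from register allocation (Sethi and Ullman 1970).

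**Lemma 3** *Let $S\subset S'$ each have at most $t$ pieces. The leaves of $S'\setminus S$ can be added one at a time so that every intermediate set has at most $t+H$ pieces.*

*Proof* Draw $T$ with the larger son of every node on the left. A non-empty left-to-right prefix of the leaves of a node $u$ is the union of at most $H$ sub-trees. These are its last leaf, and the left siblings of the right sons on the path from $u$ to that leaf. There are at most $\lfloor\log n\rfloor$ such siblings, since a step to a right son at least halves the size.

Fill the pieces of $S'$ one after another, each from left to right, beginning with those that contain a piece of $S$. Completing one of those replaces at least one piece by a single piece, so at most $c(S)$ pieces remain. Once all of those are complete, every further completion leaves a union of pieces of $S'$. Thus there are at most $t$ pieces after each completion. The prefix being filled adds at most $H$. □

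Fix an optimal assignment, and let $W(t)$ be the sum of $\lambda_k$ over those $k$ with $c(S_k)>t$. Its *truncation* at an integer $t\ge1$ keeps all the sets with $c(S_k)\le t$, among them $S_0$ and $S_n$, and joins consecutive kept sets by Lemma 3.

**Lemma 4** *The truncation at $t$ has width at most $t+H$ and cost at most $\Delta^*+HW(t)$. Moreover,*

$$W(t+2H)\le W(t)/2.\tag{2}$$

*Proof* The width follows from Lemma 3. The discarded sets contributed at least $tW(t)+2HW(t+2H)$ to (1), and their replacements contribute at most $(t+H)W(t)$. The new cost is therefore at most $\Delta^*+HW(t)-2HW(t+2H)$. It is also at least $\Delta^*$, which gives (2). □

**Theorem 1** *In any binary tree with integer demands at most $D$, where $D\ge2$, an optimal assignment can be found in $n^{O(\log n\log D)}$ time. For arbitrary non-negative demands and $0<\varepsilon\le1/2$, an assignment of cost at most $(1+\varepsilon)\Delta^*$ can be found with $n^{O(\log n\log(1/\varepsilon))}$ arithmetic operations.*

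*Proof* Truncate at $t=(2j+1)H$. The width is at most $2(j+1)H$, and (2) gives $W(t)\le2^{-j}W(H)$.

For integer demands take $j=\lfloor\log D\rfloor+1$. Since $W(H)\le D$, the integer $W(t)$ is zero, so the truncation is optimal. For the second claim take $j=\lceil\log(1/\varepsilon)\rceil$. By (1), $HW(H)\le\Delta^*$, and hence $HW(t)\le\varepsilon\Delta^*$. In both cases the shortest path computation finds an assignment at least as good as the truncation. □

## 4 Lower bound for the assignment subject to sum constraints

Lemma 4 allows the number of pieces to grow by order $\log n$ each time the remaining demand drops by a constant factor. We build trees in which this growth is forced, and in which every piece makes a choice worth order $\log n$ bits. These choices encode a truth assignment.

Let $s,L\ge1$ be integers. Let $\Phi$ be a 3-SAT formula with $m=sL^2\ge2$ clauses, each having three literals, repetitions allowed. Split the clauses into $K=sL$ *groups* of $L$ clauses. Label the groups bijectively by a *stage* $j\in\{1,\dots,s\}$ and a *type* $f\in\{0,\dots,L-1\}$. Grouping clauses and checking their consistency by sums is a standard technique (see Pătraşcu and Williams 2010; Lin et al. 2021). The step specific to our problem is Lemma 7, which forces the pieces to accumulate.

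Number the $M=3m$ occurrences of variables by $e=1,\dots,M$, and give each its own value $y_e\in\{0,1\}$. A *local solution* of a group is a choice of values for its $3L$ occurrences that satisfies its clauses. Every group has $7^L$ local solutions. Let $\sigma(e)$ be the next occurrence of the same variable in cyclic order. Then $\Phi$ is satisfiable if and only if one local solution per group can be chosen so that

$$y_e=y_{\sigma(e)},\qquad 1\le e\le M.\tag{3}$$

The left side of equation $e$ belongs to the group containing occurrence $e$, and its right side to the group containing $\sigma(e)$. Every group owns $6L$ sides, which we list in non-decreasing order of $e$.

Put $B=4M^2+1$. When its occurrence has value $y$, the left or right side of equation $e$ has the *code*

$$(M+e)+yB^2\qquad\text{or}\qquad(M+e)B+(1-y)B^2,$$

respectively. Let $\tau_e=(M+e)(1+B)+B^2$.

**Lemma 5** *A sum of at most $2M$ codes, repetitions allowed, is less than $B^3$. It equals $\tau_e$ if and only if it consists of one left and one right code of equation $e$, having the same value $y$.*

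*Proof* In base $B$ a code has three digits, each at most $2M$, so no carries occur. Every left code adds more than $M$ to the lowest digit. That digit therefore equals $M+e\le2M$ exactly when there is a single left code and its equation is $e$. The middle digit does the same for right codes. The highest digit is then $y+1-y'$, where $y$ and $y'$ are the two values, and it equals 1 exactly when $y=y'$. □

The tree is defined next. Let

$$Q=256^L,\qquad h=8L+3\lceil\log B\rceil,\qquad\kappa=\lceil\log K\rceil,$$

so that $Q$ divides $2^h$ and $QB^3\le2^h$. The skeleton has height $h+9L+2\kappa+1$. Its $2^{3L+\kappa}\ge7^LK$ sub-trees of height $h+6L+\kappa+1$ are called *cells*. Every local solution of every group gets its own cell. In the remaining cells no slot is doubled.

Figure 1 shows the cell of a local solution whose group has type $f$. Its leftmost node $v_0$ of height $h$ is its *key*. Let $v_1,v_2,\dots$ be the successive ancestors of the key in the cell, and for $1\le i\le6L$ let $u_i$ be the sibling of $v_{i-1}$. The two sons of the key are loaded with $5\cdot256^f$ and $80\cdot256^f$. The node $u_i$ is loaded with $Q\gamma_i$, where $\gamma_i$ is the code of the group's $i$th side under this local solution.

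```
                      v_6L
                     /    \
                   ...     u_6L [Q·γ_6L]
                   /
                 v_1
                /   \
       (key) v_0     u_1 [Q·γ_1]
            /   \
    [5·256^f]   [80·256^f]
```

**Fig. 1** The loaded part of a cell, with the loads in brackets

The resulting tree is nearly balanced, and

$$17L\le\log n\le17L+O(\log m).\tag{4}$$

The nodes of a cell whose sub-trees contain its key are the $v_i$, and their sizes are

$$|v_i|=2^{h+i}+85\cdot256^f+Q\sum_{1\le i'\le\min(i,6L)}\gamma_{i'}.\tag{5}$$

Notice that $85=1+4+16+64$ is a sum of four powers of two. Let

$$P=\sum_{f=0}^{L-1}85\cdot256^f=\sum_{i=0}^{4L-1}4^i.$$

**Lemma 6** *(a) If a node lies in a cell and its sub-tree contains no key, its size is congruent modulo $Q$ to a sum of at most three powers of two. (b) A sum of terms $\pm2^g$, $g\ge0$, that is congruent to $P$ modulo $Q$ has at least $4L$ terms.*

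*Proof* (a) The size of a leaf, or of a skeleton node with no doubled slot, is a power of two. The proper ancestors of loaded nodes all contain keys. The only remaining case is therefore a skeleton node, of height $g$ say, in the sub-tree of a node loaded with some $z$. Its size is $2^g$, $2^{g+1}$ or $2^g+(z\bmod2^g)$. If $z$ is $5\cdot256^f$ or $80\cdot256^f$, then $z\bmod2^g$ has at most two binary ones. If $z$ is a multiple of $Q$, so is $z\bmod2^g$.

(b) Write a residue modulo $Q$ with $8L$ bits, append a zero at the low end, and count the pairs of adjacent unequal bits. The count is 0 for the residue 0 and $8L$ for $P$. Adding $\pm2^g$ flips one contiguous, possibly empty, block of bits, so it changes the count by at most 2. □

Part (b) is a modular version of a classical fact on signed binary representations (Reitwiesner 1960).

It remains to define the demands. Define *checkpoints* $k_0<k_1<\dots<k_{s+M}$ by

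$$k_j=j(L2^h+P),\qquad0\le j\le s,\tag{6}$$

$$k_{s+e}=k_{s+e-1}+2^{h+i-1}+2^{h+i'-1}+Q\tau_e,\qquad1\le e\le M,\tag{7}$$

where $i$ and $i'$ are the positions of the two sides of equation $e$ in the lists of their groups. Every position $1,\dots,6L$ occurs $K$ times in (7). Since $P<2^h$, and $\sum_e\tau_e<B^3$ by Lemma 5,

$$k_{s+M}=K2^{h+6L}+sP+Q\sum_e\tau_e<2K\,2^{h+6L}.\tag{8}$$

Every checkpoint is thus smaller than the number of slots in a cell.

Put $R_j=8^{s-j}M$. Let $\lambda_{k_j}=7R_j$ for $1\le j\le s$, let $\lambda_{k_{s+e}}=1$ for $1\le e\le M$, and let all other $\lambda_k$ be zero. Then

$$\sum_{k>k_j}\lambda_k=R_j\quad(0\le j\le s),\qquad D=8^sM.\tag{9}$$

The target cost is

$$\Gamma=\sum_{j=1}^s7R_j\,jL+MK\le KD.$$

For a given assignment write $X_j=S_{k_j}$. The following lemma shows that reaching the target requires opening $L$ new keys at every stage.

**Lemma 7** *Every assignment has $\Delta(\pi)\ge\Gamma$. If equality holds, there are $K$ cells such that each of $X_s,\dots,X_{s+M}$ has exactly $K$ pieces, namely one node $v_i$ in each of these cells.*

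*Proof* By (8), every piece of every $X_j$ lies in a cell, and so contains at most one key. Let $x_j$ be the number of keys that are full in $X_j$, and let $r_j$ be the number of pieces containing no key. Then $c(X_j)=x_j+r_j$ and $x_0=r_0=0$. A key that is full remains full.

For $1\le j\le s$, (6) gives $|X_j|-|X_{j-1}|\equiv P\pmod Q$. Expand both cardinalities as sums of sizes of pieces. By (5), a piece containing a key of type $f$ has residue $85\cdot256^f$, whichever $v_i$ it is. The keys already full in $X_{j-1}$ therefore cancel, and every newly full key contributes four powers of two. By Lemma 6(a), every piece without a key contributes at most three. Lemma 6(b) yields

$$4L\le4(x_j-x_{j-1})+3(r_j+r_{j-1}).$$

Summing over the first $j$ stages gives $x_j\ge jL-\frac34r_j-\frac32\sum_{i<j}r_i$. Consequently,

$$c(X_j)\ge jL+\tfrac14r_j-\tfrac32\sum_{i<j}r_i,\qquad1\le j\le s,\tag{10}$$

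$$c(X_{s+e})\ge x_s\ge K-\tfrac32\sum_{i\le s}r_i,\qquad1\le e\le M.\tag{11}$$

Substitute (10) and (11) into (1). By (9), the coefficient of $r_j$ is $\frac74R_j-\frac32R_j$, so

$$\Delta(\pi)\ge\Gamma+\tfrac14\sum_{j=1}^sR_jr_j\ge\Gamma.$$

If $\Delta(\pi)=\Gamma$, then $r_1=\dots=r_s=0$, and (10) and (11) hold with equality throughout. Hence $x_s=K$, and each of $X_s,\dots,X_{s+M}$ has $K$ pieces. The $K$ keys that are full in $X_s$ lie in different pieces of each of these sets, and so account for all of them. □

**Lemma 8** *If $\Phi$ is satisfiable then $\Delta^*=\Gamma$. Otherwise $\Delta^*\ge\Gamma+1$.*

*Proof* Given a satisfying truth assignment, choose for every group the cell of the induced local solution. For $j\le s$, let $X_j$ consist of the leaves of the chosen keys of stages $1,\dots,j$. Every stage has one group of each type, so $|X_j|=k_j$ and $c(X_j)\le jL$.

Obtain $X_{s+e}$ from $X_{s+e-1}$ by adding the leaves of the two nodes $u_i$, in the chosen cells, that represent the sides of equation $e$. Their codes sum to $\tau_e$, so $|X_{s+e}|=k_{s+e}$. Since the sides are listed in order of $e$, the part of $X_{s+e}$ in each chosen cell is the leaf set of a single node $v_i$. Thus $c(X_{s+e})\le K$. Any chain through these sets costs at most $\Gamma$, and Lemma 7 gives $\Delta^*=\Gamma$.

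Conversely, let $\Delta(\pi)=\Gamma$, and call the $K$ cells of Lemma 7 *active*. They contain $6LK=2M$ nodes $u_i$. Let $\theta_e$ be the sum of the codes of those that are full in $X_{s+e}$ but not in $X_{s+e-1}$. By Lemma 7, (5) and (7),

$$Q\theta_e\equiv|X_{s+e}|-|X_{s+e-1}|\equiv Q\tau_e\pmod{2^h}.$$

Both $Q\theta_e$ and $Q\tau_e$ lie in $[0,QB^3)$, and $QB^3\le2^h$. Hence $\theta_e=\tau_e$. By Lemma 5, both sides of equation $e$ are represented in active cells, with equal values.

This holds for every $e$, and a side is represented only in cells of the group that owns it. Every group therefore has an active cell. There are $K$ groups and $K$ active cells, so every group has exactly one. The local solutions of these cells satisfy (3), so $\Phi$ is satisfiable. For an unsatisfiable $\Phi$ we thus have $\Delta^*>\Gamma$, and $\Delta^*$ is an integer by (1). □

ETH states that, for some $\beta>0$, 3-SAT on $\nu$ variables has no deterministic $O(2^{\beta\nu})$ time algorithm. Impagliazzo et al. (2001) proved that it excludes $2^{o(m)}$ time for formulas with $m$ clauses.

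**Theorem 2** *Consider nearly balanced binary trees with non-negative integer demands.*

*(a) Finding an optimal assignment is NP-hard when the demands are written in binary.*

*(b) Assume ETH, and fix a rational $\alpha>0$. No deterministic algorithm finds an optimal assignment in $2^{o((\log n)^{2+\alpha})}$ time on all instances with $\log D\le(\log n)^\alpha$. The same holds for finding an assignment of cost at most $(1+\varepsilon)\Delta^*$, where $\log(1/\varepsilon)=(\log n)^\alpha$.*

*Proof* (a) Take $L=1$ and $s=m$. By (4) the tree has polynomial size, and by (9) the demands have $O(m)$ bits. Apply Lemma 8.

(b) Given a formula with $m_0$ clauses, let

$$L=\left\lceil(8m_0)^{1/(2+\alpha)}\right\rceil,\qquad s=\lceil m_0/L^2\rceil\le L^\alpha/8+1.$$

Repeat clauses until there are $m=sL^2=O(m_0)$ of them. By (4), $\log n=\Theta(L)$, and the instance is built in $2^{O(L)}=2^{o(m_0)}$ time. For large $m_0$,

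$$\log(2KD^2)=6s+O(\log L)\le L^\alpha\le(\log n)^\alpha.\tag{12}$$

The demands are thus within the stated range. Also $\varepsilon\Gamma\le\varepsilon KD<1$. By Lemma 8, an assignment of cost at most $(1+\varepsilon)\Delta^*$ costs less than $\Gamma+1$ if and only if the formula is satisfiable. Finding one in $2^{o((\log n)^{2+\alpha})}=2^{o(m_0)}$ time would contradict ETH. □

For these parameters both algorithms of Theorem 1 take $2^{O((\log n)^{2+\alpha})}$ time, so the exponents match. The case $\alpha=1$ is that of demands in $\{0,\dots,n\}$, with exponent $\log^3n$.

The width bound behind Theorem 1 is tight without any hypothesis. For a satisfiable formula and the parameters of part (b), Lemmas 7 and 8 show that every optimal assignment has width at least $sL=\Omega(\log n\log D)$.

## 5 Lower bound for the assignment subject to product constraints

In an amplifier-tree the demands and the weights are at least 1, and the product of the weights along every root-to-leaf path must equal the demand. The cost is still $\sum_v w(v)$. Denote by $\Delta^\bullet(\pi)$ its minimum for an assignment $\pi$.

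The bottom-up allocation $w^\bullet$ of Wimer (2016) gives the root the smallest demand. Every other node gets the ratio between the smallest demands in its own and in its parent's sub-tree. Denote its cost by $\Delta(w^\bullet,\pi)$. Contrary to Lemma 3 of that paper, this allocation is not always optimal. For two leaves of demand 8 it costs $8+1+1$, whereas $4+2+2$ is feasible. The following theorem therefore covers both objectives.

**Theorem 3** *Consider nearly balanced binary trees with rational demands in $[1,2]$, having a common denominator $q$ written in binary. Finding an assignment that minimizes $\Delta^\bullet(\pi)$ is NP-hard. Under ETH, for every fixed rational $\alpha>0$, no deterministic algorithm does so in $2^{o((\log n)^{2+\alpha})}$ time on all instances with $\log q\le(\log n)^\alpha$. The same statements hold for $\Delta(w^\bullet,\pi)$.*

*Proof* Take the instance of Sect. 4, put $q=2D\Gamma$, and replace every demand $\delta_i$ by $1+\delta_i/q$. Let $\Delta(\pi)$, $a(v)$ and $w^+$ still refer to the original demands. We claim that

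$$2n-1+\frac{\Delta(\pi)}{q+D}\le\Delta^\bullet(\pi)\le\Delta(w^\bullet,\pi)\le2n-1+\frac{\Delta(\pi)}q.\tag{13}$$

The middle inequality holds since $w^\bullet$ is feasible. The right one follows by summing

$$w^\bullet(v)=\frac{q+a(v)}{q+a(v')}\le1+\frac{w^+(v)}q$$

over the $2n-1$ nodes. For the left one, any feasible $w$ satisfies $w(v)\ge1+\ln w(v)$, and $\ln w$ meets the sum constraints for the demands $\ln(1+\delta_i/q)$. The consecutive differences of these demands are at least $\lambda_k/(q+D)$. Lemma 1 gives $\sum_v\ln w(v)\ge\Delta(\pi)/(q+D)$, proving (13).

Since $q>D\Gamma$, we have $(\Gamma+1)/(q+D)>\Gamma/q$. By (13) and Lemma 8, an assignment minimizing either product objective has $\Delta(\pi)=\Gamma$ if and only if $\Phi$ is satisfiable. Finally $q\le2KD^2$, so by (12) both parts of the proof of Theorem 2 apply. □

## Conclusions

Under sum constraints, sorting solves the assignment problem when the leaves of a binary tree lie on one level, but a second level makes it NP-hard. For integer demands up to $n$, the problem takes $2^{O(\log^3n)}$ time in every binary tree. Under ETH, nearly balanced trees already require an exponent of that order. For product constraints only the lower bounds were established. It would be interesting to know whether an algorithm like that of Theorem 1 exists there, and which trees admit one order of the leaves that is optimal for all demands.
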